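\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\bar x}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\SGD}{SGD}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Order Alone Suffices: A Universal Curriculum for Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
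\maketitle

\begin{abstract}
\textit{Curriculum learning (CL)} rests on the belief that the order of the training examples matters. Yet the known superpolynomial gains from CL come from changing the training distribution. We determine what can be gained from the order alone. The learner is a randomly initialized two-layer ReLU network, trained by one pass of plain stochastic gradient descent (SGD) over polynomially many i.i.d.\ examples from the test distribution. We show that, by moving at most $\sqrt n$ of the $n$ examples, a teacher can bring the test loss within $\epsilon$ of that of \emph{any} two-layer network of polynomial norm. The labels are arbitrary. The inputs need only be normalized and anti-concentrated, which holds for every distribution on the hypercube after adding inverse-polynomial noise. Furthermore, we prove an unconditional exponential separation: for parities on $d$ bits, the learner needs $2^{\Omega(d)}$ examples in random order, and $d^{O(1)}$ examples in an order that is efficiently computable without knowing the target.
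\end{abstract}

\section{Introduction}
A teacher decides which exercises to give, and also when to give them. \textit{Curriculum learning (CL)}~\cite{BLCW09} carries the second decision over to machine learning: a model may learn more from the same examples if it meets them in a good order. The evidence for this is mixed. On standard benchmarks, for instance, random orders often do as well as orders based on difficulty~\cite{WDN21}.

Cornacchia and Mossel~\cite{CM23} proved that a curriculum can remove a computational barrier. They considered the parities $\chi_S(\xi)=\prod_{i\in S}\xi_i$, $\xi\in\{\pm1\}^d$, which are hard for noisy gradient descent on uniform inputs~\cite{AS20}. They showed that a two-layer network learns them in polynomial time if it is first trained on biased inputs. Such inputs essentially never occur in a uniform sample, so this curriculum needs a second source of data. They pointed to this as an important limitation, and asked what happens when the dataset is fixed and only its order can be chosen.

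Abbe, Cornacchia and Lotfi~\cite{ACL23} gave a first answer. If the dataset already contains some biased inputs, then showing those first saves a polynomial factor in the number of steps needed to learn a parity. More recently, Medvedev et al.~\cite{MAC26} showed that one well-chosen training distribution can replace the curriculum of~\cite{CM23}, and argued that the essential factor is the distribution rather than the order. The basic question therefore remains:
\begin{center}
\emph{Given i.i.d.\ examples from the test distribution, what can SGD be made to learn by permuting them?}
\end{center}

For two-layer networks, our answer is: everything that the architecture can represent with polynomial norm. The learner trains all its weights together, with a constant learning rate and a standard loss, and it uses each example exactly once. Let $g$ be any two-layer network of polynomial norm. A teacher who knows $g$ can compute in polynomial time an order under which the learner does as well as $g$, up to $\epsilon$. There is no assumption on the labels, so SGD matches the global minimum of the test loss over all such $g$. This covers parities, the Hamming mixtures of~\cite{CM23}, logarithmic juntas, decision trees and DNF formulas.

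The mechanism is simple. A wide network contains \emph{dormant} neurons, which have been inactive on every example so far. A suitable example wakes one of them. Its incoming weights are then so small that a short \emph{lesson} can turn it while the network's predictions barely change. The teacher picks a neuron of $g$, and the lesson consists of examples on which the new neuron is less useful than that one. The teacher then stands aside and lets the data arrive in random order. We show that the loss must drop, since otherwise the new neuron would grow exponentially. The teacher repeats this in rounds.

The result has limitations. The polynomials have very large degree, and we make no practical claim. The first layer is initialized at a much smaller scale than the second (in~\cite{CM23} its weights start at zero). Boolean inputs must be perturbed by a small label-independent noise, in both training and testing. Finally, the teacher queries the learner's predictions and needs a good network $g$. For parities and Hamming mixtures it can find $g$ from the data. For classes that are hard for all efficient algorithms, some side information is unavoidable (Remark~\ref{rem:tight}).

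\paragraph{Contributions.}
\begin{enumerate}
\item We prove that reordering a vanishing fraction of an i.i.d.\ sample of polynomial size makes plain SGD compete with every two-layer network of polynomial norm (Theorem~\ref{thm:positive}).
\item We prove that, in random order, the same learner needs exponentially many examples for parities (Theorem~\ref{thm:negative}). To our knowledge, this gives the first superpolynomial separation between two orders of one i.i.d.\ dataset for SGD on a randomly initialized fully connected network.
\item We deduce that, under a standard lattice assumption, SGD on the ordered data solves problems that no efficient algorithm can solve on the shuffled data (Corollary~\ref{cor:lwe}).
\end{enumerate}

\subsection{Related Work}

\textbf{Curriculum learning.} The closest works are~\cite{CM23,ACL23}. Both treat parities, use layer-wise training, and rely on biased inputs. Their curricula are simpler than ours, as they depend only on the Hamming weight. Curricula have also been analysed in convex models~\cite{WA20} and in a teacher-student model~\cite{SMS22}.

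\textbf{Changing the training data.} Layer-wise SGD learns juntas from randomly biased inputs~\cite{CMM25}, and from random walks when it uses a temporal-difference loss~\cite{CMM26}. In~\cite{MAC26}, a target-dependent training distribution lets a specially built network learn any small circuit, and the authors ask whether standard networks have the same power. Our theorem is an analogue of that statement for two-layer targets, in which the training distribution is not changed at all.

\textbf{Teaching and data order.} Teachers who know the target are the subject of machine teaching~\cite{GK95}. Liu et al.~\cite{Liu17} steer a linear SGD learner by choosing examples that reduce its distance to the target. Our lessons apply this perceptron-type potential to a single hidden neuron. Good permutations can improve the convergence rate of SGD~\cite{RLP22}, and experiments show that the order can strongly affect what a network learns~\cite{Shu21,LeD26}.

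\textbf{Global convergence.} Adding a neuron that is correlated with the residual is the conditional gradient method for two-layer networks~\cite{Bac17}. The growth of small, well-correlated neurons underlies the convergence results of~\cite{CB18,WLLM19}; see also~\cite{RJBV19}. In particular, the argument that either the loss drops or such a neuron grows exponentially appears in~\cite{WLLM19}, for an infinitely wide network into which neurons are injected in all directions. We use this argument with polynomial width and an unmodified algorithm. The required neuron is produced by the order of the data.

\textbf{Lower bounds.} The lower bounds of~\cite{AS20,CM23,ACL23} assume that noise is added to the gradients. Barzilai and Shamir~\cite{BS26} treat plain SGD on multi-index models. Our lower bound is also for plain SGD, and is derived from Raz's time-space tradeoff~\cite{Raz16}.

\section{Definitions and Main Results}
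An example is a pair $z=(x,y)$ drawn from a distribution $\cD$ on $\bR^d\times[-1,1]$. We write $\bx=(x,1)$, so that biases are included in the weights, and $\sigma(t)=\max\{t,0\}$. A two-layer network is a function
\begin{align*}
f_\theta(x)=c+\sum_{j=1}^N a_j\,\sigma(\ip{w_j}{\bx}),\qquad \theta=\big(c,(a_j,w_j)_{j\le N}\big),
\end{align*}
and its \emph{norm} is $\|f_\theta\|_*=|c|+\sum_j|a_j|\|w_j\|$. The loss is either the square loss $\ell(t,y)=\frac12(t-y)^2$ or, for $y\in\{\pm1\}$, the logistic loss $\ell(t,y)=\log(1+e^{-yt})$. The test loss is $\cL(f)=\E_\cD\,\ell(f(x),y)$, and $\cL(\theta)=\cL(f_\theta)$. When the examples $(x_t,y_t)_{0\le t<n}$ are presented in this order, SGD computes
\begin{align}\label{eq:sgd}
\theta^{t+1}=\theta^t-\eta\,\nabla_\theta\,\ell(f_{\theta^t}(x_t),y_t),
\end{align}
with the convention $\sigma'(0)=0$, and outputs the last iterate $\theta^n$.

\begin{definition}[Teacher]
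A \emph{teacher} receives $n$ i.i.d.\ examples from $\cD$ and presents each of them to SGD exactly once. It may ask for the network's current prediction on a training input, but it never sees or changes the weights. It \emph{moves at most $k$ examples} if, after deleting some $k$ examples, the others are presented in their original order.
\end{definition}

The original order has the same law as a random shuffle. We refer to it as training \emph{without a curriculum}. Our only assumption on $\cD$ concerns the inputs.

\begin{definition}[Regular distribution]\label{def:regular}
Let $\Lambda\ge1$ and $0\le\kappa\le1/4$. We call $\cD$ \emph{$(\Lambda,\kappa)$-regular} if $\big|\|x\|^2-\frac14\big|\le\kappa$ almost surely, and $\pr(|\ip{u}{\bx}|\le t)\le\Lambda t$ for all unit vectors $u\in\bR^{d+1}$ and all $t>0$.
\end{definition}

For example, for $d\ge3$ the uniform distribution on the sphere of radius $1/2$ is $(O(\sqrt d),0)$-regular. Boolean data are made regular as follows.

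\begin{definition}[Dequantization]
Let $0<\nu\le1/8$. The \emph{$\nu$-dequantization} of an example $(\xi,y)$ with $\xi\in\{\pm1\}^d$ is $(x,y)$, where $x=(\xi/2+\zeta)/\sqrt d$ and $\zeta\sim\Unif[-\nu,\nu]^d$ is independent of $(\xi,y)$.
\end{definition}

Whatever the law of $(\xi,y)$, the result is $(2d/\nu,2\nu)$-regular (Appendix~\ref{app:cor}). The noise neither adds nor removes information: any learner could generate it, and $\xi$ is the sign vector of $x$. Our two results can now be stated informally.

\begin{theorem}[Main positive result, informal]
Let $\cD$ be regular and let $g$ be a two-layer network of norm at most $B$. Given $n=\poly(d,B,\Lambda,1/\epsilon)$ i.i.d.\ examples, an efficient teacher who knows $g$ can move at most $\sqrt n$ of them so that one pass of SGD on a network of polynomial width reaches test loss at most $\cL(g)+\epsilon$.
\end{theorem}

\begin{theorem}[Main negative result, informal]
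Without a curriculum, the same learner needs $2^{\Omega(d)}$ examples to learn a random parity on dequantized uniform inputs.
\end{theorem}

\section{Learning with a Curriculum}
The learner has a single size parameter $m$. It does not depend on $\cD$ or on $g$. We have chosen the exponents to make the proof easy to check.

\begin{definition}[The learner $\SGD(m)$]\label{def:learner}
For an integer $m$, let
\begin{align*}
A=m^{25},\qquad n=A^{50}+m^{22}(A^{22}+1),\qquad \eta=A^{-49},\qquad N=n^9,\qquad \alpha=n^{-20}.
\end{align*}
Let $\rho=n^{-3}$ for the square loss and $\rho=e^{-n}$ for the logistic loss. The learner $\SGD(m)$ runs~\eqref{eq:sgd} for $n$ steps, starting from $c=0$ and independent weights $a_j\sim\Unif\{\pm\alpha\}$, $w_j\sim\cN(0,\rho^2\alpha^2I_{d+1})$.
\end{definition}

\begin{theorem}\label{thm:positive}
There are an absolute constant $C$ and a teacher with the following property. Let $\epsilon\in(0,1)$ and $B\ge1$, let $\cD$ be $(\Lambda,\kappa)$-regular with $\kappa\le(\frac{\epsilon}{12B})^2$, and let $m\ge C(\Lambda+dB^2/\epsilon)$. With probability at least $1-C/n$ over the sample, the initialization and the teacher's coins, the following holds simultaneously for all two-layer networks $g$ with $\|g\|_*\le B$. If the teacher is given $(g,B,\epsilon)$, then $\SGD(m)$ outputs $\theta^n$ with
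\begin{align*}
\cL(\theta^n)\le\cL(g)+\epsilon .
\end{align*}
The teacher moves at most $\sqrt n$ examples. Its running time, in real arithmetic, is polynomial in $n$ and in the width of $g$.
\end{theorem}

The proof is in Appendix~\ref{app:positive}. It has to overcome three obstacles.

First, the labels dictate the sign of each update, so a lesson may be unable to bring a neuron close to a neuron $u$ of $g$. We aim for less. Up to scale and small errors, the new neuron should be at least as large as $u$ where a large value helps, and no larger where it hurts. Every violation of this requirement is an example whose update points the right way.

Second, the teacher cannot choose the sign of the output weight of the neuron it wakes. On a sphere this does not matter, because $g$ can be approximated by a network whose output weights all have any prescribed sign.

Third, the weights keep growing during training, so a small change of parameters might cause a large change of residual. We rule this out using the curvature of the loss.

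\begin{remark}\label{rem:tight}
The theorem has a converse. In every order, with high probability, $\SGD(m)$ outputs a network of norm $\poly(m)$ (Lemma~\ref{lem:apriori}). Consider $(\poly(d),0)$-regular distributions. Up to $\epsilon$, a test loss is then reachable by ordering polynomially many examples \emph{if and only if} a two-layer network of polynomial norm attains it. Likewise, it is reachable by an efficient teacher without side information if and only if an efficient algorithm finds such a network from i.i.d.\ examples. Indeed, the teacher and SGD together form such an algorithm, and Theorem~\ref{thm:positive} allows $g$ to depend on the sample.
\end{remark}

\begin{corollary}\label{cor:boolean}
Let $F:\{\pm1\}^d\to\{\pm1\}$ be a parity, a Hamming mixture, an $O(\log d)$-junta or a decision tree of size $\poly(d)$, and use the square loss. Alternatively, let $F$ be a DNF of size $\poly(d)$ and use the logistic loss. For $\epsilon\in(0,1)$ there are $\nu=1/\poly(d/\epsilon)$ and $m=\poly(d/\epsilon)$ such that, for every distribution of $\xi$, a teacher makes $\SGD(m)$ reach test loss at most $\epsilon$ on the $\nu$-dequantization of $(\xi,F(\xi))$, with probability $1-O(1/n)$. For parities and Hamming mixtures, the teacher runs in polynomial time without knowing $F$.
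\end{corollary}

Here a Hamming mixture equals one parity when the Hamming weight of $\xi$ is at most some threshold, and another parity otherwise. These are the functions shown in~\cite{CM23} to defeat curricula made of boundedly many product distributions.

\section{Learning without a Curriculum}
For $S\subseteq[d]$, let $\cD_S$ be the law of the $\nu$-dequantization of $(\xi,\chi_S(\xi))$, where $\xi$ is uniform on $\{\pm1\}^d$. The zero function has square loss $1/2$ on $\cD_S$.

\begin{theorem}\label{thm:negative}
There are absolute constants $c_0,C>0$ such that the following holds. Let $m\ge\max\{C,2d/\nu\}$ satisfy $n\le2^{c_0d}$, and let $S\subseteq[d]$ be uniformly random. Run $\SGD(m)$ with the square loss on $\cD_S$, without a curriculum. With probability at least $1-C/n$,
\begin{align*}
\cL(\theta^t)\ge\frac12-\frac1m\qquad\text{for all }t\le n.
\end{align*}
\end{theorem}

The network has far too much memory for Raz's theorem to apply to it directly. We show that its neurons hardly interact as long as none of them is correlated with the target, and we apply the theorem to each neuron separately. The proof is in Appendix~\ref{app:negative}.

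\begin{remark}
Fix $\epsilon$, and take $\nu$ and $m=\poly(d)$ from Corollary~\ref{cor:boolean}. For large $d$, both results apply to the same dataset, initialization and hyperparameters. SGD ends with loss at least $\frac12-o(1)$ in the original order, and at most $\epsilon$ once $\sqrt n$ examples have been moved. Increasing $m$ does not close the gap until $n$ is exponential in $d$.
\end{remark}

Theorem~\ref{thm:negative} concerns the learners $\SGD(m)$. A cryptographic assumption extends the separation to all efficient learners. Vardi~\cite{Var26} proves the following. If, for some rational $\beta\in(1/2,1)$, learning with errors (LWE) in dimension $k$ has no distinguisher running in time $2^{O(k^\beta)}$, then decision trees with at most $d$ leaves are not improperly PAC learnable in polynomial time, even with error and failure probability $1/10$.

\begin{corollary}\label{cor:lwe}
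Consider decision trees with at most $d$ leaves under arbitrary input distributions, dequantized as in Corollary~\ref{cor:boolean} with $\epsilon=10^{-3}$. In a suitable order, $\SGD(\poly(d))$ reaches square loss $\epsilon$ with probability $1-o(1)$. Under the LWE assumption above, no polynomial-time algorithm does so on all such instances with probability $0.95$ from examples in random order.
\end{corollary}

\section{Conclusion and Future Work}
For two-layer networks on regular inputs, the order of a fixed dataset can close the whole gap between what the network can represent and what SGD learns. Several questions remain. Can the order teach every small circuit to a deep network? Can it be fixed in advance, without querying the learner? Does the theorem hold on the hypercube without noise, where the test loss is not smooth, or with an initialization of standard scale? It would also be interesting to find the true exponents, and to test whether lessons built from a trained model help in practice.

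\newpage
\appendix

\section{Proof of Theorem~\ref{thm:positive}}\label{app:positive}

\subsection{Proof Setup}
Throughout, $O(\cdot)$ hides absolute constants and $m$ exceeds a large absolute constant. We have $d,\Lambda,B\le m$ and $\log n=O(\log m)$. Inputs range over the shell of Definition~\ref{def:regular}, so any two of them satisfy
\begin{align}\label{eq:inner}
1/2\le\ip{\bx}{\bx'}\le3/2 .
\end{align}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\cD)$, and $\|\cdot\|_\infty$ for the supremum over the shell.

The \emph{residual} is $r_\theta(z)=-\partial_t\ell(f_\theta(x),y)$. A neuron $(a,w)$ is \emph{active} on $x$ if $\ip{w}{\bx}>0$. A step with residual $r$ adds $\eta r$ to $c$, leaves inactive neurons unchanged, and maps each active neuron to
\begin{align}\label{eq:neuron}
a+\eta r\ip{w}{\bx},\qquad w+\eta r a\,\bx .
\end{align}
Let $G_\theta(w)=\E[r_\theta\ind(\ip{w}{\bx}>0)\bx]$. We define $\nabla\cL(\theta)=-\E[r_\theta\nabla_\theta f_\theta]$. Its components along $c$, $a_j$ and $w_j$ are $-\E r_\theta$, $-\ip{G_\theta(w_j)}{w_j}$ and $-a_jG_\theta(w_j)$.

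Both losses are nonnegative, convex and $1$-smooth, with $\ell(0,y)\le1$. If $r,r'$ are the residuals at predictions $t,t'$, then
\begin{align}\label{eq:loss}
\tfrac12(r'-r)^2\le\ell(t',y)-\ell(t,y)+r(t'-t)\le\tfrac12(t'-t)^2,
\end{align}
and also $r^2\le2\ell(t,y)$, $|r|\le1+|t|$ and $rt\le1$.

The teacher begins by rewriting $g$ with output weights of a single sign.

\begin{lemma}\label{lem:sign}
For each $s\in\{\pm1\}$ one can efficiently compute a network
\begin{align*}
g_s(x)=c_s+s\sum_{u\in\cU_s}\lambda_u\,\sigma(\ip{u}{\bx}),
\end{align*}
where $\cU_s$ is a nonempty set of unit vectors and $\lambda_u\ge0$, such that $\|g_s\|_*\le m$ and $\|g-g_s\|_\infty\le\epsilon/4$.
\end{lemma}
\begin{proof}
Let $\tau=\epsilon/(12B)$. It suffices to approximate $-\sigma(\ip{u}{\bx})$, for a unit vector $u$, within $3\tau$ by a network of norm $O(d/\tau)$ with nonnegative output weights. Indeed, we can then replace each neuron of $sg$ that has a negative output weight. The total error is at most $3B\tau$, and the norm is $O(dB^2/\epsilon)\le m$.

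Write $\sigma(\ip{u}{\bx})=\phi(\ip{e_1}{x})$, where $e_1,\dots,e_d$ is an orthonormal basis and $\phi$ is convex with slopes in $[0,1]$. Let $\phi_\tau(t)$ be the average of $\phi$ over $[t-\tau,t+\tau]$. Then $|\phi-\phi_\tau|\le\tau$ and $\phi_\tau'$ is $\frac1{2\tau}$-Lipschitz, so $\psi(t)=t^2/\tau-\phi_\tau(t)$ is convex. We have
\begin{align*}
-\phi_\tau(\ip{e_1}{x})=\psi(\ip{e_1}{x})+\sum_{i\ge2}\frac{\ip{e_i}{x}^2}{\tau}-\frac{\|x\|^2}{\tau}.
\end{align*}
The last term is within $\kappa/\tau\le\tau$ of the constant $-1/(4\tau)$. Each of the other $d$ terms is a convex function on $[-1,1]$ with values and slopes $O(1/\tau)$. It is within $\tau/d$ of its piecewise linear interpolant on a grid of $O(d/\tau^2)$ points $t_k$. This interpolant is a constant plus a nonnegative combination of $\sigma(1\pm t)$ and the $\sigma(t-t_k)$, of total weight $O(1/\tau)$.
\end{proof}

\paragraph{The curriculum.} Set
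\begin{align*}
R=m^{22},\quad Q=A^{22},\quad b=A^9,\quad h=\eta b=A^{-40},\quad \delta=A^{-2},\quad K=A^{16}.
\end{align*}
Split the $n$ positions into $R$ consecutive \emph{rounds}. Each round has one \emph{key slot}, a \emph{pool} of $Q$ positions, and $m^3/h$ \emph{blocks} of $b$ positions. There are $A/h$ blocks in total.

The teacher chooses $R$ examples, the \emph{keys}, in the order $R,R-1,\dots,1$. Let $X_i$ be the set of training inputs other than keys $i+1,\dots,R$. For $x\in X_i$, let $p_i(x)$ be the probability that $w\sim\cN(0,I_{d+1})$ is active on $x$ and on no other point of $X_i$. The teacher estimates these probabilities within $n^{-8}/4$ by sampling, and takes the example with the largest estimate as key $i$. It places key $i$ in the key slot of round $i$, and puts the displaced examples in the vacated positions.

A round then proceeds as follows. Here $r$ is the residual function \emph{at the start of the round}.
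\begin{enumerate}
\item If $|r|<\eta\delta/2$ at the key and some pool example has $|r|\ge\delta$, present one such pool example.
\item Present the key. Let $s$ be the sign of its residual at that moment ($s=1$ if it is zero).
\item Let $\widehat V(w)$ be the average of $s\,r(z)\sigma(\ip{w}{\bx})$ over the pool, and let $u$ maximize $\widehat V$ over $\cU_s$. If $\widehat V(u)\ge m^{-2}$, give a \emph{lesson}. Start from $v=0$, and call an unused pool example $z$
\begin{align*}
&\emph{low}&&\text{if }\ s\,r(z)\ge\delta,\quad \ip{u}{\bx}\ge2\delta,\quad \ip{v}{\bx}<K(\ip{u}{\bx}-\delta);\\
&\emph{high}&&\text{if }\ s\,r(z)\le-\delta,\quad \ip{v}{\bx}>K(\sigma(\ip{u}{\bx})+\delta).
\end{align*}
Present a low example if there is one, and otherwise a high example. After presenting $z$, update $v\leftarrow v+s\,r(z)\bx$. Repeat until no example is low or high.
\item Present the blocks of the round, in order.
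\end{enumerate}
The unused pool examples are presented after the last round. At most $R(Q+2)\le A^{23}\le\sqrt n$ examples are moved, and at most $A^{23}$ steps lie outside the blocks. The teacher clearly runs in polynomial time.

The next lemma contains all the probability in the proof. Its events do not involve $g$.

\begin{lemma}\label{lem:event}
With probability $1-O(1/n)$, the following hold.
\begin{enumerate}[(i)]
\item Let $\hE$ be the average over any one pool or block. For all $\|\theta\|^2\le10A$, $u\in\bR^{d+1}$ and $t\ge0$,
\begin{align*}
\big\|(\hE-\E)[r_\theta\ind(\ip{u}{\bx}>0)\bx]\big\|\le A^{-3},\qquad \big|(\hE-\E)\ind(|\ip{u}{\bx}|\le t)\big|\le A^{-4}.
\end{align*}
\item At initialization, $\|w_j\|\le\rho\alpha A$ for all $j$.
\item For every $i\le R$ and $s\in\{\pm1\}$, some neuron is initialized with $a_j=s\alpha$, is active on key $i$, and is inactive on the rest of $X_i$.
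\end{enumerate}
\end{lemma}
\begin{proof}
(i) Before the keys are moved, a pool or block is an i.i.d.\ sample of size at least $b$. We use standard Rademacher bounds~\cite[Ch.~26]{SB14}. The networks with $\|\theta\|^2\le10A$ have norm $O(A)$, so their Rademacher complexity is $O(A/\sqrt b)$, whatever the width. By contraction, the same holds for the $r_\theta$. Halfspaces and slabs have VC dimension $O(d)$, hence complexity $O(\sqrt{d\log n/b})$. This bound is preserved on multiplying by a coordinate of $\bx$. For products, apply contraction to
\begin{align*}
r\varphi=\tfrac A4\big[(r/A+\varphi)^2-(r/A-\varphi)^2\big].
\end{align*}
By McDiarmid's inequality and a union bound over coordinates, pools and blocks, the two deviations are $O(Am^2/\sqrt b)$ and $O(m^2/\sqrt b)$ with probability $1-1/n$. Replacing at most $R$ examples adds $O(AR/b)$. Since $b=A^9$ and $m=A^{1/25}$, the claim follows.

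(ii) This is a Gaussian tail bound.

(iii) Regularity, applied to the first coordinate, shows that all training inputs are at mutual distance at least $n^{-4}$, except with probability $\Lambda n^{-2}$. Fix such a sample, and let $(w',\beta)\sim\cN(0,I_{d+1})$. With probability at least $3/4$, all values $\ip{w'}{x}$ have magnitude at most $\sqrt{\log(8n)}$. With probability at least $3/4$, any two of them differ by at least $n^{-6}/2$. When both events occur, $-\beta$ lies between the two largest values on $X_i$ with probability at least $\frac12n^{-6}(16\pi n)^{-1/2}$. Hence $\sum_xp_i(x)\ge n^{-7}$.

With polynomially many samples, all the teacher's estimates are accurate with probability $1-1/n$. Then key $i$ has $p_i\ge n^{-8}/2$. The keys are independent of the initialization. So (iii) fails for a given $(i,s)$ with probability at most $(1-n^{-8}/4)^N\le e^{-n/4}$.
\end{proof}

From now on we assume these events, and the argument is deterministic. Taking $u=(0,\dots,0,1)$ in (i), or taking the inner product with $u$, gives
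\begin{align}\label{eq:emp}
|(\hE-\E)r_\theta|\le A^{-3},\qquad \big|(\hE-\E)[r_\theta\,\sigma(\ip{u}{\bx})]\big|\le A^{-3}\|u\|.
\end{align}

\subsection{First Step: Descent along the Blocks}

\begin{lemma}\label{lem:apriori}
For every order of the examples:
\begin{enumerate}[(i)]
\item $\|\theta^t\|^2\le10A$ for all $t$. Consequently $\|f_{\theta^t}\|_*$ and $|r_{\theta^t}|$ are $O(A)$. One step changes $\theta$ by $O(\eta A^{3/2})$, changes $f_\theta$ and $r_\theta$ uniformly by $O(\eta A^2)$, and changes $\cL$ by $O(\eta A^3)$.
\item $\sum_{t<n}\eta\,r_{\theta^t}(z_t)f_{\theta^t}(x_t)\ge-1$.
\item $|a_j|\le\|w_j\|+\alpha$ for all $j$ and at all times.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi=\|\theta\|^2+c^2$, which starts below $1$. While $\Phi\le10A$, we have $|r_\theta|=O(A)$ and $\|\nabla_\theta f_\theta\|=O(\sqrt A)$. By~\eqref{eq:neuron}, a step with prediction $f$ and residual $r$ then changes $\Phi$ by $4\eta rf+O(\eta^2A^3)$. Now $rf\le1$, $\eta n\le2A$ and $n\eta^2A^3=o(1)$. This gives (i) by induction, and (ii) because $\Phi\ge0$.

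Part (iii) is a discrete form of the balancedness of the two layers~\cite{DHL18}. An active step changes $a^2-\|w\|^2$ to
\begin{align*}
a^2-\|w\|^2+\eta^2r^2\big(\ip{w}{\bx}^2-a^2\|\bx\|^2\big)\le(1-\eta^2r^2\|\bx\|^2)(a^2-\|w\|^2).
\end{align*}
So $a^2-\|w\|^2\le\alpha^2$ at all times.
\end{proof}

\begin{lemma}\label{lem:linear}
For $w,\Delta\in\bR^{d+1}$,
\begin{align}\label{eq:linneuron}
\big\|\sigma(\ip{w+\Delta}{\bx})-\sigma(\ip{w}{\bx})-\ind(\ip{w}{\bx}>0)\ip{\Delta}{\bx}\big\|_2\le2\|\Delta\|\min\Big\{1,\sqrt{2\Lambda\|\Delta\|/\|w\|}\Big\}.
\end{align}
If $\theta$ is an iterate and $D=\|\theta'-\theta\|\le1$, then
\begin{align}\label{eq:linnet}
\big\|f_{\theta'}-f_\theta-\ip{\nabla_\theta f_\theta}{\theta'-\theta}\big\|_2=O\big(m^{1/2}A^{1/4}D^{3/2}+D/n\big).
\end{align}
\end{lemma}
\begin{proof}
The function in~\eqref{eq:linneuron} is bounded by $2\|\Delta\|$ and vanishes unless $|\ip{w}{\bx}|\le2\|\Delta\|$. Regularity gives the bound. By~\eqref{eq:linneuron} and Lemma~\ref{lem:apriori}(iii), a neuron with increments $(\Delta a_j,\Delta w_j)$ contributes
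\begin{align*}
O\big(|\Delta a_j|\|\Delta w_j\|+\Lambda^{1/2}\|w_j\|^{1/2}\|\Delta w_j\|^{3/2}+\alpha\|\Delta w_j\|\big)
\end{align*}
to~\eqref{eq:linnet}. Sum over $j$, using H\"older's inequality with exponents $4$ and $4/3$ for the middle term, and $\alpha\sqrt N\le1/n$ for the last.
\end{proof}

Call a neuron \emph{slow} if $\|w\|\ge\eta A^{15}|a|$. A slow neuron barely turns during a block, so the block acts on it like one step of population gradient descent.

\begin{lemma}\label{lem:block}
Suppose a block takes $\theta$ to $\theta^+$. Every neuron that is slow at $\theta$ satisfies
\begin{align}\label{eq:blockneuron}
w^+=w+h\big[aG_\theta(w)+O(A^{-3})(|a|+\|w\|)\big],\qquad a^+=a+h\big[\ip{G_\theta(w)}{w}+O(A^{-3})\|w\|\big].
\end{align}
Moreover, $\theta^+=\theta-h(\nabla\cL(\theta)+e)$ with $\|e\|=O(A^{-5/2})$, and
\begin{align}\label{eq:descent}
\cL(\theta^+)\le\cL(\theta)-\tfrac h2\|\nabla\cL(\theta)\|^2+O(hA^{-5}).
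\end{align}
\end{lemma}
\begin{proof}
During the block the residual stays within $O(hA^2)$ of $r_\theta$. By~\eqref{eq:neuron}, each neuron moves by $O(hA)(|a|+\|w\|)$. For a slow neuron, $hA|a|\le A^{-5}\|w\|$. So $w$ moves by $O(A^{-5})\|w\|$, and then $a$ moves by $O(hA)\|w\|$.

The activity of this neuron on an example can differ from its activity at $\theta$ only if $|\ip{w}{\bx}|=O(A^{-5})\|w\|$. By regularity and Lemma~\ref{lem:event}(i), this concerns a fraction $O(A^{-4})$ of the block. Residuals are $O(A)$. Therefore, evaluating all $b$ updates at $\theta$ causes an error within the bounds stated in~\eqref{eq:blockneuron}. By Lemma~\ref{lem:event}(i), so does replacing $\hE$ by $\E$. This proves~\eqref{eq:blockneuron}. Similarly, $c^+=c+h[\E r_\theta+O(A^{-3})]$.

A neuron that is not slow has $|a|+\|w\|\le3\alpha$, by Lemma~\ref{lem:apriori}(iii). Its component of $e$ is thus $O(A\alpha)$. In total,
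\begin{align*}
\|e\|^2=O\big(A^{-6}(1+\|\theta\|^2)+NA^2\alpha^2\big)=O(A^{-5}).
\end{align*}

Finally, use the upper bound in~\eqref{eq:loss}, together with $\|f_{\theta^+}-f_\theta\|_\infty=O(hA^2)$, $|r_\theta|=O(A)$, and~\eqref{eq:linnet} for $D=O(hA^{3/2})$. This gives
\begin{align*}
\cL(\theta^+)\le\cL(\theta)-h\ip{\nabla\cL(\theta)}{\nabla\cL(\theta)+e}+O\big(h^{3/2}A^4+hA^{5/2}/n\big).
\end{align*}
The inner product is at least $\frac12\|\nabla\cL(\theta)\|^2-\frac12\|e\|^2$, and $h=A^{-40}$. This proves~\eqref{eq:descent}.
\end{proof}

A \emph{checkpoint} is a time that is not in the interior of a block. By~\eqref{eq:descent}, the increases of $\cL$ over all blocks add up to $O(A^{-4})$. The steps outside blocks add $O(A^{23}\eta A^3)=O(A^{-23})$. Hence
\begin{align}\label{eq:monotone}
\text{the increases of $\cL$ between consecutive checkpoints add up to }O(A^{-4}).
\end{align}
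Since $\cL(\theta^0)\le1$, every checkpoint has $\cL\le2$, and therefore $\|r_\theta\|_2\le2$ and $\|G_\theta(w)\|\le3$.

\subsection{Second Step: Teaching One Neuron}
Fix a round, with its initial residual $r$ and its sign $s$. Let $V(w)=s\,\E[r\,\sigma(\ip{w}{\bx})]$. This function is positively homogeneous and $3$-Lipschitz.

\begin{lemma}\label{lem:lesson}
If a lesson is given, then at its end some neuron satisfies
\begin{align*}
\alpha/2\le sa\le2\alpha,\qquad \eta A^{15}|a|\le\|w\|\le|a|,\qquad V(w)\ge\tfrac13m^{-2}\|w\|.
\end{align*}
\end{lemma}
\begin{proof}
\emph{The vector $v$.} Every low or high example has $s\,r(z)\ip{Ku-v}{\bx}\ge\delta^2K$. So each step of the lesson decreases $\|v-Ku\|^2$ by at least $2\delta^2K-O(A^2)\ge\delta^2K$. The lesson therefore has at most $K/\delta^2=A^{20}$ steps, and $\|v-Ku\|\le K$ throughout.

At the end, no example is low or high. We claim that every unused pool example satisfies
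\begin{align*}
s\,r(z)\big[\sigma(\ip{v/K}{\bx})-\sigma(\ip{u}{\bx})\big]\ge-O(A\delta).
\end{align*}
If $sr\ge\delta$, the bracket is at least $-2\delta$. If $sr\le-\delta$, it is at most $\delta$. If $|r|<\delta$, we use that its magnitude is at most $2$. This proves the claim. The used examples form a fraction $O(A^{-2})$ of the pool, and on them the left side is $O(A)$. Hence $\widehat V(v/K)\ge\widehat V(u)-O(1/A)$. By~\eqref{eq:emp},
\begin{align}\label{eq:Vv}
V(v/K)\ge m^{-2}-O(1/A).
\end{align}

\emph{Waking a neuron.} Let $r_0$ be the residual of the key when it is presented. We claim that $|r_0|>4\rho A/\eta$. For the logistic loss this holds because $|r_0|\ge e^{-O(A)}$.

For the square loss it suffices to show $|r_0|\ge\eta\delta/2$. Since a lesson is given, some pool example has $|r|\ge\delta$. So either the key already satisfies this bound, or step~1 of the round presents an example with $|r|\ge\delta$. In the second case, let $x$ be the input of the key. The output of each neuron at $x$ changes by
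\begin{align*}
(a^+-a)\,\sigma(\ip{w^+}{\bx})+a\big[\sigma(\ip{w^+}{\bx})-\sigma(\ip{w}{\bx})\big].
\end{align*}
By~\eqref{eq:inner} and~\eqref{eq:neuron}, each term is zero or has the sign of the presented residual. The bias $c$ moves by at least $\eta\delta$ in the same direction. So the residual of the key changes by at least $\eta\delta$, and $|r_0|\ge\eta\delta/2$.

Consider the neuron that Lemma~\ref{lem:event}(iii) provides for this round and this sign. It was inactive on all examples presented before the key, so it still has its initial value when the key arrives. The key adds $\eta\alpha|r_0|$ times its augmented input to $w$. After this, for every input $x$,
\begin{align*}
\ip{w}{\bx}\ge\eta\alpha|r_0|/2-2\rho\alpha A>0 .
\end{align*}

\emph{The neuron follows $v$.} Until the end of the lesson, $a=s\alpha(1+O(A^{-28}))$ and the residual stays within $O(A^{-27})$ of $r$. A lesson step on which the neuron is active thus adds $\eta\alpha\,(s\,r(z)+O(A^{-27}))\bx$ to $w$. As long as it has been active on all lesson steps,
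\begin{align}\label{eq:follow}
\|w/(\eta\alpha)-v\|=O(A).
\end{align}
We check by induction that it is active on the next example as well. Note that $K\delta=A^{14}$. A high example has $\ip{v}{\bx}>K\delta$, so it activates the neuron by~\eqref{eq:follow}.

Now consider a low example. By~\eqref{eq:inner}, presenting low examples increases both $\ip{w}{\bx}$ and $\ip{v}{\bx}$ for all $x$. So the neuron is active everywhere until the first high example. After that, look at the moment just before the most recent high example was presented. Our example was not low then, so it had $\ip{v}{\bx}\ge K\delta$. This quantity has since decreased by at most $O(A)$, and~\eqref{eq:follow} applies again.

At the end, let $w'=w/(\eta\alpha K)$. By~\eqref{eq:Vv} and~\eqref{eq:follow}, $V(w')\ge0.9m^{-2}$ and $\|w'\|\le2.1$. Since $V$ is $3$-Lipschitz, also $\|w'\|\ge0.3m^{-2}$. The lemma follows.
\end{proof}

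\subsection{Third Step: Convergence}
Call a round \emph{quiet} if $\cL$ decreases by at most $m^{-20}$ from the start of its first block to the end of its last block. By~\eqref{eq:monotone}, at most $2m^{20}=2R/m^2$ rounds are not quiet.

\begin{lemma}\label{lem:quiet}
Let $\theta,\theta'$ be endpoints of blocks in a quiet round with initial residual $r$. Then
\begin{align*}
\|\theta-\theta'\|=O(m^{-17/2}),\qquad \|r_\theta-r\|_2=O(m^{-3}),\qquad |\E r_\theta|=O(m^{-3}).
\end{align*}
\end{lemma}
\begin{proof}
Summing~\eqref{eq:descent} over the $m^3/h$ blocks of the round gives $h\sum\|\nabla\cL\|^2\le3m^{-20}$. By Lemma~\ref{lem:block} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\theta-\theta'\|\le(m^3\cdot3m^{-20})^{1/2}+O(m^3A^{-5/2})=O(m^{-17/2}).
\end{align*}
Some block of the round starts at a point $\theta^*$ with $\|\nabla\cL(\theta^*)\|\le m^{-10}$. By quietness and~\eqref{eq:monotone}, $\cL(\theta)-\cL(\theta^*)\le2m^{-20}$. The lower bound in~\eqref{eq:loss} and the estimate~\eqref{eq:linnet} give
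\begin{align*}
\tfrac12\|r_\theta-r_{\theta^*}\|_2^2&\le\cL(\theta)-\cL(\theta^*)+\E[r_{\theta^*}(f_\theta-f_{\theta^*})]\\
&\le2m^{-20}-\ip{\nabla\cL(\theta^*)}{\theta-\theta^*}+\|r_{\theta^*}\|_2\cdot O\big(m^{1/2}m^{25/4}m^{-51/4}\big)=O(m^{-6}).
\end{align*}
This applies in particular at the start of the first block, where the residual is within $O(A^{23}\eta A^2)$ of $r$. The second claim follows. The third holds because $|\E r_{\theta^*}|\le\|\nabla\cL(\theta^*)\|$.
\end{proof}

\begin{lemma}\label{lem:growth}
A round in which a lesson is given is not quiet.
\end{lemma}
\begin{proof}
Suppose it is quiet, and follow the neuron of Lemma~\ref{lem:lesson} through the blocks. Let
\begin{align*}
G=s\,\E[r\ind(\ip{w}{\bx}>0)\bx],\qquad \Gamma=\frac{V(w)}{\|w\|}=\frac{\ip{G}{w}}{\|w\|},\qquad q=\frac{sa}{\|w\|},\qquad p=hq .
\end{align*}
We show by induction that, at the start of every block,
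\begin{align}\label{eq:invariant}
\Gamma\ge\tfrac14m^{-2},\qquad \tfrac12\le q\le(\eta A^{15})^{-1}.
\end{align}
This holds for the first block, with $\Gamma\ge\frac13m^{-2}$. Under~\eqref{eq:invariant} the neuron is slow, and $h/2\le p\le A^{-6}$. By~\eqref{eq:blockneuron} and Lemma~\ref{lem:quiet}, $w^+=w+p\|w\|(G+e)$ with $\|e\|=O(m^{-3})$, and
\begin{align}\label{eq:rates}
\frac{\|w^+\|}{\|w\|}=1+hq\,(\Gamma+O(m^{-3})),\qquad \frac{a^+}{a}=1+\frac hq\,(\Gamma+O(m^{-3})).
\end{align}
Thus $q$ increases if $q\le3/4$, decreases if $q\ge2$, and always changes by a factor $1+O(A^{-6})$. This preserves the bounds on $q$.

Next, $\|G\|\ge\Gamma\ge\|e\|$, so $\ip{G}{G+e}\ge\Gamma(\Gamma-\|e\|)$. By~\eqref{eq:linneuron},
\begin{align*}
V(w^+)\ge V(w)+p\|w\|\,\Gamma(\Gamma-\|e\|)-O(\Lambda^{1/2}p^{3/2})\|w\|\ge V(w)\big[1+p(\Gamma-O(m^{-3}))\big].
\end{align*}
Combining this with~\eqref{eq:rates}, we obtain
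\begin{align*}
\Gamma^+\ge\Gamma\,(1-O(pm^{-3})),\qquad \|w^+\|\ge\|w\|\exp(pm^{-2}/8).
\end{align*}
The norm $\|w\|$ starts above $\eta\alpha$, and it stays below $1$ by Lemma~\ref{lem:quiet}. Therefore the blocks so far, including the current one, satisfy
\begin{align*}
\sum p\le8m^2\log\frac1{\eta\alpha}=O(m^2\log m).
\end{align*}
So $\Gamma$ is still at least $1-O(\log m/m)$ times its initial value. This completes the induction.

The bound on $\sum p$ now holds for the whole round. But the round has $m^3/h$ blocks, so $\sum p\ge m^3/2$. This is a contradiction for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By convexity of the loss, every $\theta$ satisfies
\begin{align}\label{eq:gap}
\cL(\theta)-\cL(g)\le\E[r_\theta\,g]-\E[r_\theta f_\theta].
\end{align}
We average this inequality over the starting points $\theta$ of all $A/h$ blocks.

In a quiet round no lesson is given, by Lemma~\ref{lem:growth}. So $\widehat V(u)<m^{-2}$ for all $u\in\cU_s$, where $s$ is the sign of the round. By~\eqref{eq:emp} and Lemma~\ref{lem:quiet}, $s\,\E[r_\theta\sigma(\ip{u}{\bx})]\le2m^{-2}$ for these $u$, and $|\E r_\theta|\le m^{-2}$. Lemma~\ref{lem:sign} then gives
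\begin{align*}
\E[r_\theta\,g]\le\E[r_\theta\,g_s]+2\|g-g_s\|_\infty\le\frac2m+\frac\epsilon2 .
\end{align*}
The other rounds form a fraction at most $2/m^2$ of all rounds, and in them $\E[r_\theta\,g]\le4B\le4m$. Hence the average of $\E[r_\theta\,g]$ is at most $\epsilon/2+O(1/m)$.

For the last term of~\eqref{eq:gap} we use the sum in Lemma~\ref{lem:apriori}(ii). The steps outside blocks contribute $O(A^{23}\eta A^2)=o(1)$ to it. By Lemma~\ref{lem:apriori}(i) and~\eqref{eq:emp}, a block starting at $\theta$ contributes
\begin{align*}
h\big(\hE[r_\theta f_\theta]+O(hA^3)\big)=h\big(\E[r_\theta f_\theta]+O(A^{-2})\big).
\end{align*}
So the average of $\E[r_\theta f_\theta]$ is at least $-O(1/A)$.

It follows that some block starts with loss at most $\cL(g)+\epsilon/2+O(1/m)$. By~\eqref{eq:monotone}, which includes the examples presented after the last round, the same bound holds for $\theta^n$. Since $m\ge C/\epsilon$, the theorem follows.
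\end{proof}

\section{Proof of Theorem~\ref{thm:negative}}\label{app:negative}
We use the following result. A branching program reads its examples once, in order, and may update its state by an arbitrary time-dependent rule.

\begin{theorem}[\cite{Raz16}]\label{thm:raz}
There is $c_1>0$ such that the following holds. Let $S\subseteq[d]$ be uniformly random. A branching program with at most $d^2/25$ bits of state that reads at most $2^{c_1d}$ independent uniform examples $(\xi,\chi_S(\xi))$ outputs $S$ with probability $O(2^{-c_1d})$.
\end{theorem}

The distribution $\cD_S$ is regular with $\Lambda=2d/\nu\le m$. Write each neuron as $\vartheta=(a,w)/\alpha$. Then~\eqref{eq:neuron} reads
\begin{align*}
\vartheta_{t+1}=\big(I+\eta r_tM(w_t,x_t)\big)\vartheta_t,\qquad M(w,x)=\ind(\ip{w}{\bx}>0)\begin{pmatrix}0&\bx^\top\\ \bx&0\end{pmatrix},
\end{align*}
where $r_t=y_t-f_{\theta^t}(x_t)$ and $M$ has operator norm at most $2$.

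We compare SGD with a \emph{shadow} process that uses finite precision and leaves the neurons out of the residual. Let $[\cdot]$ round each coordinate to the nearest point of $n^{-40}\mathbb Z\cap[-2,2]$. Set $\tilde c_0=0$ and, for each neuron, $\tilde\vartheta_0=[\vartheta_0]$. Writing $\tilde\vartheta_t=(\tilde a_t,\tilde w_t)$ and $M_t=M(\tilde w_t,x_t)$, let
\begin{align*}
\tilde r_t=y_t-\tilde c_t,\qquad \tilde c_{t+1}=[\tilde c_t+\eta\tilde r_t],\qquad \tilde\vartheta_{t+1}=\big[(I+\eta\tilde r_tM_t)\tilde\vartheta_t\big].
\end{align*}
For each neuron, also let $\Pi_0=I$ and $\Pi_{t+1}=(I+\eta\tilde r_tM_t)\Pi_t$.

\begin{lemma}\label{lem:shadow}
With probability $1-O(1/n)$, for all neurons and at all times,
\begin{align*}
|\tilde c_t|\le A^{-20},\qquad \|\Pi_t-I\|\le A^{-18},\qquad \|\tilde\vartheta_t-(\tilde a_0,0)\|\le\tfrac1{10},\qquad |\ip{\tilde w_t}{\bx_t}|>n^{-26}.
\end{align*}
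\end{lemma}
\begin{proof}
Say that $w$ is \emph{aligned} with a set $T$ if $\|\E[\chi_T(\xi)\ind(\ip{w}{\bx}>0)\bx]\|>1/n$. By Bessel's inequality, each $w$ is aligned with at most $2n^2$ sets.

Fix a neuron and a time $t$. Condition on the initialization and on the dequantization noise, which are independent of $S$ and of the $\xi$'s. Then $(\tilde c_t,\tilde\vartheta_t)$ is the state of a branching program with $O(d\log n)$ bits. This is at most $d^2/25$ if $c_0$ is small. Let the program output a uniformly random set aligned with $\tilde w_t$, if there is one. By Theorem~\ref{thm:raz}, $\tilde w_t$ is aligned with $S$ with probability $O(n^22^{-c_1d})$. For small $c_0$, a union bound shows that with probability $1-O(1/n)$ no shadow neuron is ever aligned with $S$.

Now condition on the initialization and on $S$. We may assume $S\ne\emptyset$, so the $y_t$ are independent uniform signs. We have $\tilde c_t=\eta\sum_{i<t}(1-\eta)^{t-1-i}y_i+O(n^{-39})$, and the squares of the coefficients add up to at most $\eta$. Hoeffding's inequality gives the first claim, except with probability $ne^{-\Omega(A^9)}$.

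For the second claim, stop $\Pi_t$ as soon as $\tilde w_t$ is aligned with $S$, or $|\tilde c_t|>A^{-20}$, or $\|\Pi_t\|>2$. Before this time, each increment has norm $O(\eta)$, and its conditional mean has norm $O(\eta A^{-20})$. The means add up to $O(A^{-19})$. Since $n\eta^2=O(A^{-48})$, Azuma's inequality bounds each entry of the martingale part by $A^{-19}$, except with probability $e^{-\Omega(A^{10})}$. After a union bound, the stopped process satisfies $\|\Pi_t-I\|=O(dA^{-19})\le A^{-18}$. On the events above it is therefore never stopped.

The third claim follows by induction on $t$. As long as no coordinate reaches $\pm2$, the vector $\tilde\vartheta_t$ equals $\Pi_t\vartheta_0$ plus at most $n+1$ rounding errors of norm $O(\sqrt d\,n^{-40})$, each multiplied by a matrix $\Pi_t\Pi_i^{-1}$ of norm at most $2$. Also, $\|\vartheta_0-(\tilde a_0,0)\|\le\rho A$, as in Lemma~\ref{lem:event}(ii).

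For the last claim, we first show that the first coordinate of $\tilde w_t$ always has magnitude at least $n^{-14}$. At $t=0$ this fails with probability $O(n^{-11})$ per neuron. An inactive step changes nothing. On the events above, an active step has $|\tilde r_t\tilde a_t|\ge1/4$. It can then violate the bound only if the first coordinate of $x_t$ lies in one of two intervals of length $O(n^{-14}/\eta)$, one for each value of $y_t$. These intervals are determined by the past, so the probability is $O(\Lambda n^{-14}/\eta)=O(n^{-13})$.

Given $\|\tilde w_t\|\ge n^{-14}$, regularity bounds the probability of $|\ip{\tilde w_t}{\bx_t}|\le n^{-26}$ by $\Lambda n^{-12}$. A union bound over the $n^9$ neurons and the $n$ steps finishes the proof.
\end{proof}

On the event of Lemma~\ref{lem:shadow}, we show by induction that $\|\vartheta_t-\tilde\vartheta_t\|\le n^{-28}$ for all neurons. Suppose this holds up to time $t$, and let $i\le t$. By the last claim of the lemma, each neuron is active on $x_i$ exactly when its shadow is. Moreover, $\|f_{\theta^i}-c_i\|_\infty=O(N\alpha^2)=O(n^{-31})$, where $c_i$ now denotes the output bias at time $i$. Therefore
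\begin{align*}
c_{i+1}-\tilde c_{i+1}=(1-\eta)(c_i-\tilde c_i)+O(\eta n^{-31}).
\end{align*}
It follows that $|c_i-\tilde c_i|$ and $|r_i-\tilde r_i|$ are $O(n^{-31})$. Hence
\begin{align*}
\vartheta_{i+1}-\tilde\vartheta_{i+1}=(I+\eta\tilde r_iM_i)(\vartheta_i-\tilde\vartheta_i)+O(n^{-31}).
\end{align*}
Since $\|\Pi_{t+1}\Pi_i^{-1}\|\le2$ for all $i\le t+1$, we get $\|\vartheta_{t+1}-\tilde\vartheta_{t+1}\|=O(n^{-30})$. This completes the induction.

In particular, $\|f_{\theta^t}\|_\infty\le A^{-20}+O(n^{-31})\le1/m$ for all $t\le n$. So $\cL(\theta^t)\ge\frac12(1-1/m)^2\ge\frac12-\frac1m$. \qed

\section{Proofs of Corollaries~\ref{cor:boolean} and~\ref{cor:lwe}}\label{app:cor}

\paragraph{Regularity of dequantized data.} The noise added to $\xi/(2\sqrt d)$ has norm at most $\nu$, so $|\|x\|^2-\frac14|\le2\nu$. Let $u=(u',u_0)$ be a unit vector. If $\|u'\|\le1/2$, then $|\ip{u}{\bx}|>1/2$ always, so $\pr(|\ip{u}{\bx}|\le t)\le2t$. Otherwise some coordinate has $|u_i'|\ge1/(2\sqrt d)$. Conditioned on everything except $\zeta_i$, the value $\ip{u}{\bx}$ is uniform on an interval of length at least $\nu/d$. The probability is then at most $2dt/\nu$.

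\begin{proof}[Proof of Corollary~\ref{cor:boolean}]
Consider a function with values in $[-1,1]$ that depends on $\xi$ only through one integer linear form with coefficients of size $\poly(d)$. By piecewise linear interpolation, a network of norm $\poly(d)$ computes it exactly at the points $\xi/(2\sqrt d)$. Parities and conjunctions are of this type. So is a Hamming mixture of $\chi_S$ and $\chi_T$: if $H_S$ counts the ones of $\xi$ in $S$, the mixture is a function of $H_{[d]}+(d+1)H_S+(d+1)^2H_T$. Decision trees and juntas are signed sums of conjunctions. For a DNF with terms $T_i\in\{0,1\}$, the function $\log(4/\epsilon)(2\sum_iT_i-1)$ has logistic loss at most $\epsilon/4$.

In each case we obtain a network $g$ of norm at most $B=\poly(d/\epsilon)$, which is $B$-Lipschitz in $x$. Take $\nu=\frac12(\frac{\epsilon}{24B})^2$. The noise changes $g$ by at most $B\nu$, so $\cL(g)\le\epsilon/3$. Now apply Theorem~\ref{thm:positive} with accuracy $\epsilon/2$.

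For parities and Hamming mixtures, the teacher reads $\xi$ off the signs of $x$. It tries each of the $d+1$ thresholds and runs Gaussian elimination over $\mathbb F_2$ on both sides. This yields a Hamming mixture consistent with the sample. There are at most $(d+1)4^d$ such functions, so with probability $1-1/n$ every consistent one has error $O((d+\log n)/n)$. The corresponding network has $\cL(g)\le\epsilon/2$. Theorem~\ref{thm:positive} applies to it, since the theorem holds for all $g$ simultaneously.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lwe}]
The first claim is a case of Corollary~\ref{cor:boolean}. For the second, suppose such an algorithm exists. Given Boolean examples, dequantize them and run it to obtain a predictor $f$. A sign error costs square loss at least $1/2$. So, with probability $0.95$, the sign of $f$ has error at most $2\epsilon$ on dequantized inputs.

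Draw one noise vector $\zeta$ and output the hypothesis $\xi\mapsto\operatorname{sign}f((\xi/2+\zeta)/\sqrt d)$. By Markov's inequality, its error exceeds $1/10$ with probability at most $0.05+20\epsilon<1/10$. This is a polynomial-time PAC learner for decision trees with $d$ leaves, contradicting~\cite{Var26}.
\end{proof}

\end{document}
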